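# Sharp Sparsity Boundary for Class-Wise Classifiers of Multiclass, High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The geometric classifier scores each class separately and then compares the scores. We ask how much any classifier of this form can gain when the mean vectors differ in only $s$ of the $p$ coordinates. For spherical normal populations we answer with exact constants, allowing arbitrary measurable scores. When the squared separation $\Delta$ is $O(s)$, the minimum sample size for prespecified misclassification rates is that of the geometric classifier divided by $\Gamma(\Delta/s)$, where $\Gamma(x)=4x^{-2}\int_0^x(\cosh u-1)u^{-1}du$. A modified geometric classifier attains it. This gain cannot be obtained adaptively: a class-wise classifier that is optimal without sparsity gains nothing in this range. For sparser differences and $n$ observations per class, the boundary is the Ingster–Donoho–Jin detection boundary for $s$ signals in dimension $p/n$. The exact sample size comes from showing that comparisons of scores cannot tell a random sparse shift from a deterministic transport map.

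**Keywords:** Detection boundary; Geometric classifier; HDLSS; Minimax lower bound; Sample size determination.

**Subject Classifications:** 62H30; 62C20; 62F07.

## 1. INTRODUCTION

In high-dimension, low-sample-size (HDLSS) studies, training observations are expensive, and one wants to know how many a given accuracy requires. Aoshima and Yata (2011, 2014, 2015) gave sufficient sample sizes for the distance-based and geometric classifiers. Those sample sizes take no account of sparsity. The classifiers also share a structural feature: each class is scored separately. This makes the passage from two classes to many immediate, and it lets one add a class without retraining the others (see van de Ven et al., 2021). We determine how much of a sparsity assumption can be exploited while this feature is kept.

Fix $k\ge2$ and consider populations $\pi_j:N_p(\boldsymbol\mu_j,\tau_j\boldsymbol I_p)$, $j=1,\dots,k$. We take $n\ge2$ independent observations from each, with sample mean $\bar{\boldsymbol x}_j$ and sample covariance matrix $\boldsymbol S_j$. Put
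$$\hat\tau_j=\mathrm{tr}(\boldsymbol S_j)/p,\qquad m=p/n,\qquad \omega=n/(n+1).$$
All limits are taken as $p\to\infty$. For a new observation $\boldsymbol x_0$, the geometric classifier minimizes a score that equals, up to a constant,
$$W_j=\|\boldsymbol x_0-\bar{\boldsymbol x}_j\|^2/\hat\tau_j+p\log\hat\tau_j .$$
In this model the separation used by Aoshima and Yata (2015) is
$$\Delta_{ij}=\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2/\tau_j+p\,\ell(\tau_i/\tau_j),\qquad \ell(r)=r-1-\log r .$$

Let $\Theta(\Delta,s)$ be the set of parameters such that, for all $i\ne j$, $\Delta_{ij}\ge\Delta$ and $\boldsymbol\mu_i-\boldsymbol\mu_j$ has at most $s$ nonzero coordinates. The means themselves need not be sparse. Let $\Theta_0(\Delta,s)$ be the subset on which all $\tau_j=1$. Write $e(i)$ for the misclassification rate when $\boldsymbol x_0\in\pi_i$. Given $\alpha_i\in(0,1/2)$, the requirement on a parameter set $\Theta$ is
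$$\sup_{\Theta}e(i)\le\alpha_i,\qquad i=1,\dots,k. \tag{1.1}$$
Aoshima and Yata (2015) controlled the error rates asymptotically by a *misclassification rate adjusted classifier (MRAC)*, which compares the differences $W_i-W_j$ with thresholds. For $k=2$ and unit variances their sample size is
$$C_i=2(z_{\alpha_1}+z_{\alpha_2})^2p/\Delta^2+1, \tag{1.2}$$
where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$.

Let $\mathcal R$ consist of the within-class residuals of all $k$ samples, together with any external randomization. Fix an integer $K\ge 2k$.

**Definition 1.1.** A classifier is *class-wise* if its decision has the form $d(V_1,\dots,V_k;\boldsymbol x_0,\mathcal R)$, where:

1. each $V_j=f_j(\boldsymbol x_0,\bar{\boldsymbol x}_j,\mathcal R)$ is real-valued and measurable;
2. when all arguments but one score $V_j$ are fixed, the real line splits into at most $K$ intervals, single points allowed, on each of which $d$ is constant.

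Some condition like the second is needed, since one real number can encode a whole sample. The definition covers the MRAC, the distance-based classifier, and diagonal or ridge-regularized discriminant analysis. It also covers the nearest neighbor rule and every comparison of separately fitted densities. It excludes, for example, selecting features from $\bar{\boldsymbol x}_1-\bar{\boldsymbol x}_2$.

Much is known about unrestricted classifiers. Hall and Pham (2010) proved that the scale-adjusted centroid classifier is rate-optimal when $s$ is at least of order $(np)^{1/2}$. For sparser differences, feature selection helps (Fan and Fan, 2008). Ingster et al. (2009) found sharp classification boundaries, and Moryoussef and Kipnis (2026) treated multiclass problems with rare features. Hall et al. (2008) compared particular classifiers under sparsity with small samples.

Learning with one learner per class was formalized by Goldberg (2001, 2006), who asked whether it is harder than joint learning. Long et al. (2007) constructed a problem that separates the two in a related framework. Those papers concern learnability. We know of no published sharp constant or sparsity boundary for the whole class in Definition 1.1.

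Section 2 gives a reduction valid for all class-wise classifiers, and a modified geometric classifier. Section 3 gives the minimum sample size, the impossibility of adaptation, and the boundary for every $s$. Section 4 evaluates the formulas in an example. The proofs are in the Appendix. The exact results are for spherical normal populations and equal, nonrandom sample sizes.

## 2. ASYMPTOTIC PROPERTIES OF CLASS-WISE CLASSIFIERS

For $a>0$ define
$$\gamma_a(y)=\frac4{a^2}\int_0^ae^{-t^2/2}\,\frac{\cosh(ty)-1}{t}\,dt,\qquad 
\Gamma(x)=\frac4{x^2}\int_0^x\frac{\cosh u-1}{u}\,du=1+\frac{x^2}{24}+\frac{x^4}{1080}+\cdots .$$
By continuity, put $\gamma_0(y)=y^2$ and $\Gamma(0)=1$. Scalar functions act on vectors coordinatewise. For $U\sim N(0,1)$, the formula $Ee^{tU}=e^{t^2/2}$ gives
$$E\{U\gamma_a'(U)\}=2,\qquad E\{\gamma_a'(U)^2\}=4\Gamma(a^2),\qquad E\{\gamma_a(U+b)-\gamma_a(U)\}=b^2\Gamma(ab). \tag{2.1}$$

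The limiting problem will be the selection problem of Bechhofer (1954). Let $X_1,\dots,X_k$ be independent $N(0,1)$ variables and put
$$\mathcal E_i(H,\boldsymbol c)=P\Big\{X_i+c_i\ge H+\min_{j\ne i}(X_j+c_j)\Big\}.$$
Let $h$ be the smallest $H$ such that some $\boldsymbol c$ gives $\mathcal E_i(H,\boldsymbol c)\le\alpha_i$ for all $i$. Fix such a $\boldsymbol c$ for $H=h$, and write $\mathcal E_i(H)=\mathcal E_i(H,\boldsymbol c)$. Each $\mathcal E_i$ is continuous and strictly decreasing. By Lemma A.1, $h>0$ and $\mathcal E_i(h)=\alpha_i$. For $k=2$ we have $h=(z_{\alpha_1}+z_{\alpha_2})/\sqrt2$.

### 2.1. Reduction to a Deterministic Displacement

For fixed $a,D>0$, put $q=D/\{a^2(np)^{1/2}\}$. Define a prior $\Pi(a,D)$ by
$$\tau_j=1,\qquad \boldsymbol\mu_j=\boldsymbol\mu+a\boldsymbol\theta_j,\qquad \theta_{jl}=B_lB_{jl}.$$
Here $\boldsymbol\mu\sim N_p(\boldsymbol 0,p^2\boldsymbol I_p)$, $B_l\sim\mathrm{Bernoulli}(2q)$ and $B_{jl}\sim\mathrm{Bernoulli}(1/2)$ are all independent. When $m\to\infty$, each $\boldsymbol\mu_i-\boldsymbol\mu_j$ has $\{1+o_P(1)\}Dm^{1/2}/a^2$ nonzero coordinates, all equal to $\pm a$.

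For $a\ge0$, let $Q_i^{a,D}$ be the following artificial law. The residuals have their law under unit variances, $\boldsymbol x_0\sim N_p(\boldsymbol 0,p^2\boldsymbol I_p)$, and $\boldsymbol Z,\boldsymbol\xi_1,\dots,\boldsymbol\xi_k$ are standard normal vectors. These are all independent, and the sample means are defined by
$$\boldsymbol x_0-\bar{\boldsymbol x}_j=\boldsymbol Z+n^{-1/2}\Big\{\boldsymbol\xi_j+1(j\ne i)\,\frac{D\,\gamma_a'(\boldsymbol Z)}{4p^{1/2}}\Big\}. \tag{2.2}$$

**Theorem 2.1.** *Let $a,D>0$ be fixed and $m\to\infty$. Uniformly over all class-wise classifiers,*
$$\int e(i)\,d\Pi(a,D)=Q_i^{a,D}(d\ne i)+o(1),\qquad i=1,\dots,k.$$

**Remark 2.1.** The two laws need not be close in total variation. If $n/\log p\to\infty$, then $\bar{\boldsymbol x}_i-\bar{\boldsymbol x}_j$ has clearly visible large coordinates under the prior and none under (2.2). Class-wise classifiers cannot see this difference.

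**Remark 2.2.** The displacement in (2.2) is $z\mapsto z+qa^2\gamma_a'(z)/4$. To first order in $q$, this is the monotone map carrying $N(0,1)$ to $(1-q)N(0,1)+\frac q2N(a,1)+\frac q2N(-a,1)$. Thus $\gamma_a$ is a transport potential, and it plays the role that the likelihood ratio plays in detection. The interpolation in the proof is related to the heat-flow transport of Kim and Milman (2012).

### 2.2. A Modified Geometric Classifier

Put $a=(\Delta/s)^{1/2}$ and $\boldsymbol Y_j=(\omega/\hat\tau_j)^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_j)$. Define
$$V_j=\sum_{l=1}^p\gamma_a(Y_{jl})+\omega p\log\hat\tau_j+\frac{\Delta^{1/2}}{p}\big(\|\boldsymbol Y_j\|^2-p\big)^2. \tag{2.3}$$
This score uses only $\boldsymbol x_0$ and the sample from $\pi_j$. At $a=0$, its first two terms sum to $\omega W_j$. The last term handles separation that is due to the variances. The *modified geometric classifier* chooses a $j$ that minimizes $V_j+2\{m\Gamma(a^2)\}^{1/2}c_j$.

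**Theorem 2.2.** *Let $n\to\infty$, $m\to\infty$ and $\Delta/m^{1/2}\to D\in(0,\infty)$.*

*(i) If $\Delta/s\to a_0^2<\infty$, the modified geometric classifier satisfies*
$$\limsup\ \sup_{\Theta(\Delta,s)}e(i)\le\mathcal E_i\big(D\,\Gamma(a_0^2)^{1/2}/2\big),\qquad i=1,\dots,k.$$

*(ii) The geometric classifier that minimizes $W_j+2m^{1/2}c_j$ satisfies $\limsup\sup_{\Theta(\Delta,p)}e(i)\le\mathcal E_i(D/2)$ for all $i$.*

## 3. MINIMUM SAMPLE SIZE AND THE SPARSITY BOUNDARY

We use the following assumptions where indicated:

**(A-i)** $\Delta\to\infty$ and $\Delta=o(p^{1/2})$;

**(A-ii)** $\Delta/s=O(1)$.

Assumption (A-i) says that the sample size (1.2) diverges and is $o(p)$.

### 3.1. Sample Size Determination

**Theorem 3.1.** *Under (A-i) and (A-ii), the smallest $n$ for which some class-wise classifier satisfies (1.1) on $\Theta(\Delta,s)$ is $\{1+o(1)\}n_*$, where*
$$n_*=\frac{4h^2p}{\Delta^2\,\Gamma(\Delta/s)}. \tag{3.1}$$
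*The same holds on $\Theta_0(\Delta,s)$. The modified geometric classifier attains this sample size.*

**Remark 3.1.** For $k=2$ we have $n_*\sim C_i/\Gamma(\Delta/s)$. Hence (1.2) is first-order optimal among class-wise classifiers if and only if $\Delta/s\to0$. In terms of $n$ this means $s/(p/n)^{1/2}\to\infty$. That range is much wider than the range $s\gtrsim(np)^{1/2}$ of Hall and Pham (2010).

**Remark 3.2.** Suppose that the populations have a common covariance matrix with eigenvalues bounded away from zero and infinity, the smallest being $\lambda_{\min}$. Such data can be simulated by adding noise to spherical data of variance $\lambda_{\min}$, and the added noise can be included in $\mathcal R$. For separation $\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2\ge\Delta$, formula (3.1) with $\Delta/\lambda_{\min}$ in place of $\Delta$ is therefore still an asymptotic lower bound. It has the same order as the sample size of the MRAC.

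### 3.2. Impossibility of Adaptation

The score (2.3) uses $s$. One might hope to keep the guarantee of the geometric classifier for all differences, and to do better when the difference happens to be sparse. Under (A-ii) this is impossible.

**Theorem 3.2.** *Assume (A-i) and $n\sim4h^2p/\Delta^2$. Suppose that a class-wise classifier satisfies $\limsup\sup_{\Theta_0(\Delta,p)}e(i)\le\alpha_i$ for all $i$. Then, for every fixed $t>0$ and every $s$ satisfying (A-ii),*
$$\liminf\ \sup_{\Theta_0(t\Delta,s)}e(i)\ge\mathcal E_i(th),\qquad i=1,\dots,k.$$

By Theorem 2.2(ii), the geometric classifier attains all these bounds simultaneously. For $k=2$ and unit variances, its threshold there agrees to first order with that of the MRAC.

### 3.3. Highly Sparse Differences

It remains to treat $s=o(m^{1/2})$. Put
$$a_*^2=\begin{cases}\log(m/s^2), & s\ge m^{1/4},\\[2pt] 2\big(\sqrt{\log m}-\sqrt{\log s}\big)^2, & s<m^{1/4},\end{cases}\qquad T=\min\{2a_*,(2\log m)^{1/2}\}.$$
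The quantity $a_*$ is the critical amplitude of Ingster (1997) and Donoho and Jin (2004) for detecting $s$ signals among $m$ standard normal coordinates.

**Theorem 3.3.** *Let $n\to\infty$ and $m/s^2\to\infty$.*

*(i) If $\limsup\Delta/(sa_*^2)<1$, every class-wise classifier has $\liminf\sup_{\Theta_0(\Delta,s)}\{e(1)+e(2)\}\ge1$.*

*(ii) If $\liminf\Delta/(sa_*^2)>1$, the classifier that minimizes $\sum_{l}\{\omega(x_{0l}-\bar x_{jl})^2-T^2\}_+$ has $\sup_{\Theta_0(\Delta,s)}e(i)\to0$ for all $i$.*

Thresholded sums of squares are familiar in testing (Fan, 1996). The threshold here is set for dimension $p/n$, although the sum has $p$ terms. Combining the two ranges gives the whole boundary.

**Corollary 3.1.** *Let $n\to\infty$, $m\to\infty$ and $1\le s\le p$. The infimum of the $\Delta$ for which some class-wise classifier satisfies (1.1) on $\Theta_0(\Delta,s)$ is $\{1+o(1)\}\Delta_*$, where*
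$$\Delta_*^2\,\Gamma(\Delta_*/s)=4h^2m\quad\text{if } s\ge m^{1/4},\qquad 
\Delta_*=2s\big(\sqrt{\log m}-\sqrt{\log s}\big)^2\quad\text{if } s<m^{1/4}.$$

**Remark 3.3.** In the highly sparse boundaries of Ingster et al. (2009), the critical amplitude is of order $(\log p/n)^{1/2}$. The class-wise amplitude $a_*$ has no factor $n^{-1/2}$. To first order, training data help a class-wise classifier only by reducing the dimension from $p$ to $p/n$.

## 4. EXAMPLE

Table 1 lists the largest saving available to a class-wise classifier. The numbers in this section are values of the asymptotic formulas, not simulation results.

**Table 1.** Limit of $n_*/C_i$ for $k=2$

| $\Delta/s$ | 0 | 0.5 | 1 | 2 | 4 | 6 |
|---|---|---|---|---|---|---|
| $1/\Gamma(\Delta/s)$ | 1 | 0.990 | 0.959 | 0.846 | 0.510 | 0.222 |

The two-class simulation of Aoshima and Yata (2015) uses a mean difference with 30 unit entries, so that $\Delta=s=30$, and $(\alpha_1,\alpha_2)=(0.05,0.15)$. Take this design with identity covariance matrices and $p=1000$. The leading term of (1.2) is $15.98$, and $n_*=15.32$. Although only 3% of the coordinates carry a signal, the asymptotic saving from the best possible scores is 4.1%. By Theorem 3.2, in the limit even that saving is incompatible with optimality for dense differences.

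## A. APPENDIX

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Constants $C$ do not depend on $p$. We prove uniform statements along arbitrary sequences of parameters and pass to subsequences freely.

**Lemma A.1.** *The minimum defining $h$ is attained, $h>0$, and $\mathcal E_i(h)=\alpha_i$ for all $i$.*

*Proof.* Large $H$ is feasible. Since $\alpha_i<1/2$, any feasible $(H,\boldsymbol c)$ has $|c_i-c_j|<H$ for $i\neq j$. With the normalization $c_1=0$, compactness gives attainment and $h>0$. If the $i$th inequality were strict, a small increase of $c_i$ would make all of them strict, and $h$ could be reduced. $\square$

The next lemma is the main tool. Its proof uses dyadic chaining of Rademacher–Menshov type, applied to the rank of the score. For measurable $f:\mathbb R^p\to\mathbb R$ and a standard normal vector $\boldsymbol\xi$, put
$$F_{\boldsymbol y}(w)=P\{f(\boldsymbol y+n^{-1/2}\boldsymbol\xi)\le w\},\qquad \varrho(\boldsymbol y,\boldsymbol y')=\sup_w|F_{\boldsymbol y}(w)-F_{\boldsymbol y'}(w)|.$$

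**Lemma A.2.** *Let $\boldsymbol\eta(t)$, $0\le t\le a$, be a random continuously differentiable path such that $\boldsymbol\eta(t)$ is a function of a random vector $\boldsymbol y(t)$. Suppose that $\dot{\boldsymbol\eta}(t)=\boldsymbol u(t)+\boldsymbol v(t)$ for all $t$ on an event $G$, and that for each $t$*
$$E\|\boldsymbol u(t)\|^2\le\kappa^2,\qquad E\{\boldsymbol v(t)\boldsymbol v(t)^T\mid\boldsymbol y(t)\}\preceq\kappa^2\boldsymbol I_p .$$
*Then, for every $f$,*
$$E\varrho(\boldsymbol\eta(0),\boldsymbol\eta(a))\le P(G^c)+8an^{1/2}\kappa .$$

*Proof.* The function $F_{\boldsymbol y}(w)$ is a Gaussian convolution of an indicator. It is therefore smooth in $\boldsymbol y$, with
$$\nabla F_{\boldsymbol y}(w)=n^{1/2}E\big[\boldsymbol\xi\,1\{f(\boldsymbol y+n^{-1/2}\boldsymbol\xi)\le w\}\big].$$
Define the seminorm $\|\boldsymbol v\|_{\boldsymbol y}=n^{-1/2}\sup_w|\boldsymbol v^T\nabla F_{\boldsymbol y}(w)|$. It is at most $\|\boldsymbol v\|$. By right-continuity, the supremum may be restricted to rational $w$.

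Fix $\boldsymbol y$, and let $U_0$ be the randomized probability integral transform of $f(\boldsymbol y+n^{-1/2}\boldsymbol\xi)$. Then $U_0$ is uniform on $(0,1)$, and $\{f\le w\}=\{U_0\le F_{\boldsymbol y}(w)\}$ almost surely. For an interval $I$, put $\boldsymbol g_I=E\{\boldsymbol\xi\,1(U_0\in I)\}$. Hölder's inequality in each unit direction gives $\|\boldsymbol g_I\|\le3^{1/4}|I|^{3/4}$.

We have $\boldsymbol g_{(0,1]}=\boldsymbol 0$. For $x<1$, the interval $(0,x]$ is, up to a null set, a disjoint union of dyadic intervals with at most one of each length $2^{-r}$, $r\ge1$. Hence
$$\|\boldsymbol v\|_{\boldsymbol y}\le\sum_{r\ge1}\Big\{\sum_{I\text{ dyadic},\ |I|=2^{-r}}(\boldsymbol v^T\boldsymbol g_I)^2\Big\}^{1/2}.$$
If $E\boldsymbol v\boldsymbol v^T\preceq\kappa^2\boldsymbol I_p$, it follows that $E\|\boldsymbol v\|_{\boldsymbol y}\le3^{1/4}\kappa\sum_{r\ge1}2^{-r/4}\le7\kappa$.

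On $G$,
$$\varrho(\boldsymbol\eta(0),\boldsymbol\eta(a))\le n^{1/2}\int_0^a\big\{\|\boldsymbol u(t)\|+\|\boldsymbol v(t)\|_{\boldsymbol\eta(t)}\big\}\,dt .$$
Take expectations, applying the preceding bound conditionally on $\boldsymbol y(t)$, and use $\varrho\le1$ on $G^c$. $\square$

We record two further facts. First, suppose that $\boldsymbol x_0-\bar{\boldsymbol x}_j=\boldsymbol y_j+n^{-1/2}\boldsymbol\xi_j$, and hold $\boldsymbol x_0$, $\mathcal R$ and the centers $\boldsymbol y_j$ fixed. The scores of a class-wise classifier are then independent. Replace the $\boldsymbol y_j$ by $\boldsymbol y_j'$ one at a time. By Definition 1.1, the probability of any given decision changes by at most
$$2K\sum_j\varrho_j(\boldsymbol y_j,\boldsymbol y_j'), \tag{A.1}$$
where $\varrho_j$ corresponds to the function $\boldsymbol y\mapsto f_j(\boldsymbol x_0,\boldsymbol x_0-\boldsymbol y,\mathcal R)$.

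Second, let $\boldsymbol\beta$ be independent of $\boldsymbol Z$, with i.i.d. coordinates equal to $0,1,-1$ with probabilities $1-q,q/2,q/2$, where $q\le1/2$. Put $\boldsymbol y(t)=\boldsymbol Z+t\boldsymbol\beta$ and
$$L_t^+(y)=e^{-t^2/2}\cosh(ty),\qquad L_t^-(y)=e^{-t^2/2}\sinh(ty),\qquad \nu_t=1-q+qL_t^+\ge1/2 .$$
Each $y_l(t)$ has density $\nu_t\phi$. Given $\boldsymbol y(t)$, the $\beta_l$ are independent, with
$$E(\beta_l\mid y_l)=qL_t^-/\nu_t,\qquad E(\beta_l^2\mid y_l)=qL_t^+/\nu_t . \tag{A.2}$$
Here and below, these functions are evaluated at $y_l=y_l(t)$.

*Proof of Theorem 2.1.* Under the prior, with $\boldsymbol x_0\in\pi_i$, write
$$\boldsymbol x_0=\boldsymbol\mu+a\boldsymbol\theta_i+\boldsymbol Z,\qquad \boldsymbol x_0-\bar{\boldsymbol x}_j=\boldsymbol Z+a(\boldsymbol\theta_i-\boldsymbol\theta_j)+n^{-1/2}\boldsymbol\xi_j .$$
We have $E\|a\boldsymbol\theta_i+\boldsymbol Z\|=o(p)$. So, at a cost $o(1)$ in total variation, we may take $\boldsymbol x_0\sim N_p(\boldsymbol 0,p^2\boldsymbol I_p)$ independent of $\mathcal R$, $\boldsymbol Z$ and all $\boldsymbol\theta_j,\boldsymbol\xi_j$. For $j\ne i$, the vector $\boldsymbol\beta=\boldsymbol\theta_i-\boldsymbol\theta_j$ has the law used in (A.2). By (A.1), it suffices to prove that, uniformly in $f$,
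$$E\varrho\big(\boldsymbol Z+qa^2\gamma_a'(\boldsymbol Z)/4,\ \boldsymbol Z+a\boldsymbol\beta\big)\to0. \tag{A.3}$$

Put $\chi_t=\int_t^aL_u^-\,du$ and $\boldsymbol\eta(t)=\boldsymbol y(t)+q\chi_t(\boldsymbol y(t))$. Since $\chi_0=a^2\gamma_a'/4$ and $\chi_a=0$, this path joins the two points in (A.3). Its velocity is
$$\dot\eta_l=J\beta_l-qL_t^-,\qquad J=1+q\,\partial_y\chi_t .$$

Let $\lambda=\{2\log(pq)\}^{1/2}$, which diverges, and let $G$ be the event that $|Z_l|\le\lambda$ whenever $\beta_l\ne0$. Then $P(G^c)\le2pq\,\Phi(-\lambda)\to0$. Put $I_l=1(|y_l|\le a+\lambda)$. On $G$ we have $\beta_l=I_l\beta_l$, so $\dot\eta_l=u_l+v_l$ with
$$u_l=qL_t^-\,(I_lJ/\nu_t-1),\qquad v_l=I_lJ\{\beta_l-E(\beta_l\mid y_l)\}.$$

Given $\boldsymbol y(t)$, the $v_l$ are independent and centered, with variances at most $Cqe^{3a\lambda}$. Since $npq^2=D^2/a^4$, we have $nqe^{3a\lambda}=O\{e^{3a\lambda}/(pq)\}\to0$.

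Also $|I_lJ/\nu_t-1|\le Cqe^{a|y_l|}+1-I_l$ and $|y_l|\le|Z_l|+a$. Therefore, uniformly in $t$,
$$nE\|\boldsymbol u(t)\|^2\le C\,E\big[e^{4a|U|}\{q^2+1(|U|>\lambda)\}\big]\to0 .$$
Lemma A.2 now gives (A.3). $\square$

*Proof of Theorem 2.2.* Write $\gamma=\gamma_a$. Since $a$ is bounded, $\gamma$ and its first three derivatives are bounded in absolute value by $Ce^{C|y|}$. Let $\boldsymbol x_0=\boldsymbol\mu_i+\tau_i^{1/2}\boldsymbol Z$ and $\bar{\boldsymbol x}_j=\boldsymbol\mu_j-(\tau_j/n)^{1/2}\boldsymbol\xi_j$.

For a given $j$, put $r=\tau_i/\tau_j$ and $\zeta=\tau_j/\hat\tau_j$. Then $\zeta=1+O_P\{(np)^{-1/2}\}$, and $\zeta$ is independent of $(\boldsymbol Z,\boldsymbol\xi_j)$. We have $\boldsymbol Y_j=\rho\boldsymbol U_j+\boldsymbol b$, where
$$\boldsymbol U_j=\frac{(nr)^{1/2}\boldsymbol Z+\boldsymbol\xi_j}{(nr+1)^{1/2}},\qquad \rho^2=\zeta(\omega r+1-\omega),\qquad \boldsymbol b=(\omega\zeta/\tau_j)^{1/2}(\boldsymbol\mu_i-\boldsymbol\mu_j).$$
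Apart from the common term $\sum_l\gamma(Z_l)+\omega p\log\tau_i$, the score $V_j$ equals $N_j+A_j+\Omega_j$. Here $\Omega_j\ge0$ is the last term of (2.3), and
$$N_j=\sum_l\{\gamma(U_{jl})-\gamma(Z_l)\},\qquad A_j=\sum_l\{\gamma(Y_{jl})-\gamma(U_{jl})\}-\omega p\log(\zeta r).$$

*Step 1: the noise.* The summands of $N_j$ are i.i.d. and centered, with variance $O\{1/(nr+1)\}$. Thus $N_j=O_P(\Delta)$ if $r\ge1/2$, and $N_j=O_P(p^{1/2})=o_P(\Delta_{ij})$ if $r<1/2$.

If $r\to1$, subtracting $(nr+1)^{-1/2}\gamma'(Z_l)\xi_{jl}$ from the $l$th summand leaves a centered variable with variance $O(n^{-2})$. Condition on $\boldsymbol Z$ and use (2.1). It follows that the variables $N_j/\{4m\Gamma(a^2)\}^{1/2}$, over all $j$ with $r\to1$, converge jointly to independent $N(0,1)$ variables.

*Step 2: the true class.* For $j=i$ we have $\boldsymbol b=\boldsymbol 0$ and $\rho^2=\zeta$. A Taylor expansion and (2.1) give $A_i=(1-\omega)p(\zeta-1)+o_P(1)=o_P(\Delta)$. Also $\Omega_i=O_P(\Delta^{1/2})$.

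*Step 3: a general bound for $j\ne i$.* Put $\delta_1=\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2/\tau_j$ and $\delta_2=p\ell(r)$. The function $\gamma$ is a power series in $y^2$ with nonnegative coefficients, so it is convex in $y^2$. Hence
$$\gamma(y)-\gamma(u)\ge\frac{\gamma'(u)}{2u}(y^2-u^2),\qquad \frac{\gamma'(u)}{2u}\ge\frac{\gamma''(0)}2\ge e^{-a^2/2}.$$
Sum over the coordinates and use $\rho^2-1=\omega(\zeta r-1)+(1-\omega)(\zeta-1)$. This gives
$$A_j\ge e^{-a^2/2}\|\boldsymbol b\|^2+\omega p\,\ell(\zeta r)+(1-\omega)p(\zeta-1)+O_P\big(p^{1/2}|\rho^2-1|+\rho\|\boldsymbol b\|\big).$$
Now $\ell(\zeta r)=\ell(r)+\ell(\zeta)+(r-1)(\zeta-1)$. Moreover, $p^{1/2}|r-1|\le C(\delta_2^{1/2}+\delta_2/p^{1/2})$ and $\rho^2=O_P(1+\delta_2/p)$. Since $\Delta_{ij}=\delta_1+\delta_2\ge\Delta\asymp m^{1/2}$, we obtain
$$A_j\ge e^{-a^2/2}\delta_1+\delta_2-o_P(\Delta_{ij}). \tag{A.4}$$

If $\Delta_{ij}/\Delta\to\infty$, then $(V_j-V_i)/\Delta\to\infty$ in probability, and class $j$ is chosen with probability $o(1)$. So we may suppose that $\Delta_{ij}=O(\Delta)$. This is $o(p^{1/2})$, and hence $r\to1$.

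Taking $a=0$ and omitting $\Omega_j$ in Steps 1–3 proves (ii). The same steps prove (i) when $a_0=0$. From now on let $a_0>0$.

*Step 4: separation due to the variances.* If $\delta_2\asymp\Delta$, then $\|\boldsymbol Y_j\|^2-p=\omega p(r-1)+O_P(p^{1/2})$ and $p(r-1)^2\sim2\delta_2$. Thus $\Omega_j/\Delta\to\infty$ in probability, and class $j$ is again chosen with probability $o(1)$.

*Step 5: separation due to the means.* The remaining case is $\delta_2=o(\Delta)$. Then $\|\boldsymbol b\|^2\ge\{1-o_P(1)\}\Delta$, $\|\boldsymbol b\|^2=O_P(\Delta)$ and $\rho=1+o_P(1)$. The calculation in Step 3 with $\boldsymbol b=\boldsymbol 0$, followed by Taylor's formula, gives
$$A_j\ge\sum_lb_l\gamma'(\rho U_{jl})+\sum_lb_l^2R_l-o_P(\Delta),\qquad R_l=\int_0^1(1-t)\gamma''(\rho U_{jl}+tb_l)\,dt .$$
Condition on $\zeta$. The first sum is centered and is $O_P(\Delta^{1/2})$.

Let $\varsigma$ be the slope at $x=a^2$ of the convex function $x\mapsto x\Gamma(ax^{1/2})$. Then $\varsigma$ is bounded, $\varsigma\ge\Gamma(a^2)$, and for all $b$
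$$b^2\Gamma(ab)\ge\varsigma b^2-a^2\{\varsigma-\Gamma(a^2)\}.$$
We have $\gamma''\ge0$. Since $a_0>0$, also $\gamma''(y)\to\infty$ as $|y|\to\infty$, uniformly for large $p$. So there is a constant $B$ such that $R_l\ge\varsigma$ whenever $|b_l|>B$, whatever the value of $U_{jl}$.

For $0<|b_l|\le B$, (2.1) gives $ER_l=\Gamma(ab_l)+o(1)$ uniformly, and $\mathrm{Var}(b_l^2R_l)\le Cb_l^2$. At most $s$ of the $b_l$ are nonzero, and $sa^2=\Delta$. Chebyshev's inequality therefore yields
$$A_j\ge\varsigma\|\boldsymbol b\|^2-\Delta\{\varsigma-\Gamma(a^2)\}-o_P(\Delta)\ge\Gamma(a^2)\Delta-o_P(\Delta).$$
Divide by $2\{m\Gamma(a^2)\}^{1/2}$ and use Steps 1 and 2 to obtain (i). $\square$

*Proof of Theorem 3.1.* Fix $\epsilon\in(0,1)$. For $n=\lceil(1+\epsilon)n_*\rceil$, Theorem 2.2 bounds the limiting error rates on $\Theta(\Delta,s)$ by $\mathcal E_i(h\sqrt{1+\epsilon})<\alpha_i$.

Discarding observations preserves Definition 1.1, because a subsample mean is $\bar{\boldsymbol x}_j$ plus an average of residuals. It therefore suffices to rule out (1.1) on $\Theta_0(\Delta,s)$ for $n=\lfloor(1-\epsilon)n_*\rfloor$. Suppose that it holds along a subsequence on which $\Delta/s\to a_0^2$ and $\Delta/m^{1/2}\to D_0$. Then $D_0\Gamma(a_0^2)^{1/2}/2<h$. Choose $a>0$ and $D>D_0$ such that
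$$Da_0^2<D_0a^2,\qquad H:=D\,\Gamma(a^2)^{1/2}/2<h .$$
The prior $\Pi(a,D)$ gives $\Theta_0(\Delta,s)$ probability tending to one. By Theorem 2.1, $\limsup Q_i^{a,D}(d\ne i)\le\alpha_i$.

In (2.2), the law of $(\boldsymbol x_0,\mathcal R,\boldsymbol Z)$ does not depend on $i$. Given these variables, the projections
$$X_j=n^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_j-\boldsymbol Z)^T\gamma_a'(\boldsymbol Z)/\|\gamma_a'(\boldsymbol Z)\| \tag{A.5}$$
are independent $N(H_p1(j\ne i),1)$ variables, where $H_p=D\|\gamma_a'(\boldsymbol Z)\|/(4p^{1/2})\to H$ in probability. The conditional likelihood of $i$ is proportional to $e^{-H_pX_i}$.

Take prior weights $w_i\propto e^{-Hc_i}$. When $H_p=H$, the Bayes rule minimizes $X_j+c_j$, and the Bayes risk is continuous in $H_p$. Hence, even if $\boldsymbol Z$ is revealed,
$$\liminf\sum_iw_iQ_i^{a,D}(d\ne i)\ge\sum_iw_i\mathcal E_i(H)>\sum_iw_i\alpha_i .$$
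This is a contradiction. $\square$

*Proof of Theorem 3.2.* Here $\Delta/m^{1/2}\to2h$. For $a>0$ and $D>2h$, the prior $\Pi(a,D)$ concentrates on $\Theta_0(\Delta,p)$. So Theorem 2.1 gives $\limsup Q_i^{a,D}(d\ne i)\le\alpha_i$.

Conditioning on $\boldsymbol Z$ shows that the total variation distance between $Q_i^{a,D}$ and $Q_i^{0,2h}$ is at most
$$C\big[E\{D\gamma_a'(U)-2h\gamma_0'(U)\}^2\big]^{1/2}.$$
Letting $a\downarrow0$ and $D\downarrow2h$ gives $\limsup Q_i^{0,2h}(d\ne i)\le\alpha_i$.

Define $X_j$ by (A.5) with $a=0$. Take $w_i\propto e^{-hc_i}$ and $\bar Q=\sum_iw_iQ_i^{0,2h}$. Given the data and $\boldsymbol Z$, the posterior probabilities are $P_i\propto\exp(-hc_i-H_pX_i)$, where $H_p\to h$ in probability. By Lemma A.1, the Bayes risk tends to $\sum_iw_i\alpha_i$. So the excess risk $E_{\bar Q}(\max_iP_i-P_d)$ tends to zero. The limit law of $(P_1,\dots,P_k)$ has distinct coordinates almost surely. Consequently,
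$$\bar Q\big\{d\ne\operatorname{argmin}_j(X_j+c_j)\big\}\to0. \tag{A.6}$$

Now fix any $a,D>0$. Given $\boldsymbol Z$, the laws $Q_i^{a,D}$ and $Q_i^{0,2h}$ differ by a standard Gaussian shift of length $O_P(1)$. So $Q_i^{a,D}$ is contiguous to $\bar Q$, and (A.6) also holds under $Q_i^{a,D}$.

Under that law and given $\boldsymbol Z$, the $X_j$ are independent normal variables with unit variance. The mean of $X_i$ is zero. By (2.1), the other means equal
$$\frac{D\,\boldsymbol Z^T\gamma_a'(\boldsymbol Z)}{4p^{1/2}\|\boldsymbol Z\|}=\frac D2+o_P(1).$$
Theorem 2.1 then gives $\int e(i)\,d\Pi(a,D)\to\mathcal E_i(D/2)$.

If $D>2th$ and $a$ is a sufficiently large constant, this prior concentrates on $\Theta_0(t\Delta,s)$ by (A-ii). Let $D\downarrow2th$. $\square$

*Proof of Theorem 3.3.* Put $M=(2\log m)^{1/2}$ and $\varphi(t)=t^2-(2t-M)_+^2/2$. In both ranges of $s$,
$$a_*\to\infty,\qquad a_*+(2\log s)^{1/2}\le M,\qquad \varphi(a_*)=\log(m/s^2). \tag{A.7}$$

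*(i)* Choose $\epsilon\in(0,1/2)$ so that $a=(1-\epsilon)a_*$ satisfies $\Delta\le(1-\epsilon)sa^2$ for large $p$. Let $\boldsymbol\beta$ be as in (A.2), with $q=s/p$. Let $\mathcal A$ be the event that $\boldsymbol\beta$ has between $(1-\epsilon)s$ and $s$ nonzero coordinates. By the Poisson or normal limit of the binomial law, $\liminf P(\mathcal A)>0$.

Put $\boldsymbol\mu_j=\boldsymbol\mu+\vartheta_j\boldsymbol\beta$, with $\vartheta_1=0$ and $\vartheta_2=a$. Take $\boldsymbol\mu\sim N_p(\boldsymbol 0,p^2\boldsymbol I_p)$ and $\vartheta_3,\dots,\vartheta_k\sim N(0,p^2)$ independently. On $\mathcal A$, outside an event of probability $o(1)$, the parameter lies in $\Theta_0(\Delta,s)$.

When $\boldsymbol x_0\in\pi_i$, $i=1,2$, the center of class $j$ in (A.1) is $\boldsymbol Z+(\vartheta_i-\vartheta_j)\boldsymbol\beta$. At a cost $o(1)$ in total variation, we may make $\boldsymbol x_0$ independent as before and replace $\vartheta_i-\vartheta_j$ by $-\vartheta_j$ for $j\ge3$. If we also replace the center $\boldsymbol Z\pm a\boldsymbol\beta$ of class $3-i$ by $\boldsymbol Z$, the joint law of the data and $\boldsymbol\beta$ no longer depends on $i$. By (A.1) and the symmetry of $\boldsymbol\beta$,
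$$E[1_{\mathcal A}\{e(1)+e(2)\}]\ge P(\mathcal A)-4K\sup_fE\varrho(\boldsymbol Z,\boldsymbol Z+a\boldsymbol\beta)-o(1).$$
It remains to show that the supremum tends to zero.

Apply Lemma A.2 to $\boldsymbol\eta(t)=\boldsymbol y(t)$. Define $G$ and $I_l$ as in the proof of Theorem 2.1, now with $\lambda=(2\log s)^{1/2}+\epsilon a_*/2$. Then $P(G^c)\le2se^{-\lambda^2/2}\to0$, and (A.7) gives $a+\lambda\le M-\epsilon a_*/2$. Take
$$u_l=I_lE(\beta_l\mid y_l),\qquad v_l=I_l\{\beta_l-E(\beta_l\mid y_l)\}.$$

When $I_l=1$ and $t\le a$, we have $L_t^+\le\exp\{(a+\lambda)^2/2-\lambda^2/2\}$. Since $nq=s/m$ and $s\le e^{\lambda^2/2}$,
$$n\,\mathrm{Var}(v_l\mid\boldsymbol y(t))\le2m^{-1}e^{(a+\lambda)^2/2}\le2e^{-\epsilon a_*^2/4}.$$
Next, $(L_t^-)^2\le e^{-t^2}\cosh(2ty)$ gives
$$nE\|\boldsymbol u(t)\|^2\le\frac{2s^2}{m}\int_{-M}^Me^{2ty-t^2}\phi(y)\,dy\le\frac{2s^2}{m}e^{t^2}\Phi(M-2t)\le2e^{\varphi(t)-\varphi(a_*)}.$$
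On $[0,M]$ we have $\varphi'(u)=2\min(u,M-u)$, and on $[a,a_*]$ this is at least $2(a_*-u)$. So the last bound is at most $2e^{-\epsilon^2a_*^2}$ for $t\le a$. Hence $an^{1/2}\kappa\to0$ in Lemma A.2, which proves (i).

*(ii)* Let $\boldsymbol x_0\in\pi_i$ and $j\ne i$. Write $\omega^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_i)=\boldsymbol U_i$ and $\omega^{1/2}(\boldsymbol x_0-\bar{\boldsymbol x}_j)=\boldsymbol U_j+\boldsymbol b$. The pairs $(U_{il},U_{jl})$ are i.i.d. bivariate standard normal with correlation $\omega$. The support $S$ of $\boldsymbol b$ has at most $s$ elements. For some $\epsilon\in(0,1)$ and large $p$,
$$\|\boldsymbol b\|^2\ge\{(1+\epsilon)^2+2\epsilon\}sa_*^2. \tag{A.8}$$
With $g(y)=(y^2-T^2)_+$, the score of class $j$ minus that of class $i$ is
$$\sum_{l\in S}g(U_{jl}+b_l)-\sum_{l\in S}g(U_{jl})+\sum_{l=1}^p\{g(U_{jl})-g(U_{il})\}. \tag{A.9}$$

Put $x=T-a_*\ge0$ and $\Lambda=m^{1/2}e^{-T^2/4}$. In both ranges of $s$, we have $1\le\Lambda=se^{-x^2/2}\le s$. The second sum in (A.9) is nonnegative, with mean $O(sTe^{-T^2/2})=o(\Lambda)$. The third is centered. By the Hermite expansion of $g$, its variance is at most
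$$2p(1-\omega)E\{g'(U)^2\}=O(T\Lambda^2).$$
So it suffices to show that the first sum, divided by $T^{1/2}\Lambda$, diverges in probability.

Let $S_1=\{l:|b_l|\ge(1+\epsilon)a_*\}$ and $S_2=\{l:|b_l|\ge4a_*\}$. By (A.8), either $\sum_{S_2}b_l^2\ge\epsilon sa_*^2$ or $|S_1|\ge\epsilon s/16$.

In the first case, $g(U_{jl}+b_l)\ge b_l^2/4$ whenever $l\in S_2$ and $|U_{jl}|\le a_*$. By Markov's inequality, the coordinates with $|U_{jl}|>a_*$ carry a fraction $o_P(1)$ of $\sum_{S_2}b_l^2$. The first sum in (A.9) is therefore at least $\epsilon sa_*^2/8$ with probability tending to one. This suffices because $T\le2a_*$.

In the second case, each $l\in S_1$ independently satisfies $|U_{jl}+b_l|\ge T+1$ with probability at least $\Phi(\epsilon a_*-1-x)$. Each such $l$ contributes at least $2T$.

- If $x$ is bounded, this probability tends to one. With probability tending to one, there are at least $|S_1|/2\ge\epsilon\Lambda/32$ such $l$.
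- If $x\to\infty$, then $e^{x^2/2}\Phi(\epsilon a_*-1-x)\to\infty$. The expected number of such $l$, divided by $\Lambda\ge1$, diverges. By Chebyshev's inequality, there are at least $\Lambda$ of them with probability tending to one.

Either way, the first sum is at least a positive constant times $T\Lambda$, which suffices. $\square$

*Proof of Corollary 3.1.* Along a subsequence, either $m/s^2$ is bounded or it diverges.

In the first case, $\Delta_*/s$ is bounded and $\Delta_*\asymp m^{1/2}$. So $(1\pm\epsilon)\Delta_*$ satisfy (A-i) and (A-ii). Since $\Gamma$ is increasing, (3.1) is at most $n/(1+\epsilon)^2$ at $(1+\epsilon)\Delta_*$ and at least $n/(1-\epsilon)^2$ at $(1-\epsilon)\Delta_*$. Apply Theorem 3.1.

In the second case, $\Delta_*\sim sa_*^2$, because $\log\{x^2\Gamma(x)\}\sim x$ as $x\to\infty$. Apply Theorem 3.3, noting that $\alpha_1+\alpha_2<1$. $\square$
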